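\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{What Must Agents Observe in Sequential Network Threshold Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langtry, Taylor and Zhang show that if agents in a linear-quadratic threshold game move one at a time and see every earlier move, then equilibrium is unique and selects the core of the network, whatever the order of moves. We determine exactly how much of this information is needed. Fix any strongly connected, weighted and directed network, any order, and any finite system of signals about past play, which may be coarse, noisy or correlated. Weak perfect Bayesian equilibrium is unique for all generic thresholds if and only if each agent's signal always reveals one vector. This vector lists the support that earlier movers have given to her, and to each later mover she can reach through later movers. The outcome is then the core. When links are reciprocated, the same condition is necessary and sufficient for the core to be the only sequential equilibrium outcome for all generic thresholds. For directed networks in which each agent sees a fixed list of earlier actions, we also give an exact polynomial-time test for selection of the core under passive beliefs.

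\smallskip\noindent\emph{JEL Codes:} C72, D83, D85

\noindent\emph{Keywords:} networks, threshold games, sequential moves, imperfect monitoring, equilibrium selection
\end{abstract}

\newpage

A technology that is only worth having when enough of one's contacts have it may fail to spread, even among people who would all gain from it. Taking turns can solve this problem: an early mover adopts because she knows that later movers will see her choice and follow. \citet{ltz} establish this for threshold games on arbitrary networks with linear-quadratic preferences. In every order of moves there is a unique subgame perfect equilibrium. Its adopters are the $1$-core of a transformed network, which we simply call the \emph{core}.

Their result has every agent observe every earlier choice. In a large network, agents are more likely to see their friends' choices, a sales figure, or an unreliable report. It is not obvious which of these is enough. An agent who cannot tell what happened before her turn may hold back, and the prospect of this can deter those who move before her.

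This paper gives an exact answer. We allow any finite system of signals about past play, and ask when it delivers the conclusion of \citet{ltz} for all generic thresholds. The answer depends on one statistic. Call the weighted number of an agent's neighbours who have adopted so far her \emph{exposure}. The mover's \emph{exposure profile} lists her own exposure and that of every later mover whom she can reach along a path of later movers.

First, we show that on every strongly connected network, and for every order, weak perfect Bayesian equilibrium is unique for all generic thresholds if and only if each agent's signal always reveals her exposure profile (Proposition \ref{prop:main}). The outcome is then the core. Perfect observation is one special case. So each network and order has a coarsest adequate signal, and we can write it down.

Second, we show that when links are reciprocated, the condition remains necessary for a much weaker conclusion (Proposition \ref{prop:outcome}). Suppose a single signal of a single agent leaves her exposure profile in doubt. Then for some generic thresholds there is a \emph{sequential} equilibrium in which, with positive probability, a member of the core does not adopt. This is the main technical step. The failure has to be built on the given network, with the given weights and signals, and with beliefs that come from trembles.

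Third, one-way links can let an agent deduce actions that she does not see. When each agent observes a fixed list of earlier actions and beliefs are passive, a simple algorithm decides whether these deductions select the core for all generic thresholds (Proposition \ref{prop:directed}). The test is also exact for sequential equilibrium if observation is transitive.

The characterisation separates networks sharply. On an unweighted nested split graph, with agents moving in descending order of degree, it is enough for each agent to know how many of her neighbours have adopted. On an $m\times m$ grid, whatever the order and however signals are designed, guaranteeing the core for all generic thresholds requires some agent to receive at least $m/4$ bits.

\subsection*{Related Literature}
We build on the sequential-move result of \citet[Proposition 4 in the revised version]{ltz}. Its backward induction logic goes back to \citet{fs}, and the link between cores and maximal equilibria is due to \citet{gg}.

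Two papers are closest in relaxing perfect observation. \citet{pan} lets agents move in simultaneous blocks, with all earlier blocks observed. For a wider class of payoffs than ours, that paper characterises the least monotone subgame perfect outcome using a directed version of tree-depth. \citet{rk} let agents observe their neighbours in a game where payoffs depend on total participation. With homogeneous agents, they find that a large enough clique is necessary and sufficient to rule out coordination failure. Both papers work with given payoffs, and with agents who see a subset of earlier actions. We allow arbitrary signals on an arbitrary payoff network, and ask for a guarantee across thresholds. \citet{chwe} studies the related question of which communication networks permit coordination. \citet{winter} and \citet{ls} study observation among peers when a principal sets rewards.

The idea that a summary of the past can replace the full history is familiar from \citet{mt} and from variable elimination \citep{bb}. Our sufficiency argument is of this kind, and our `frontiers' are the fill sets of \citet{rtl} and \citet{rt}. \citet{dtj} give a sufficient condition of the same type for local optima to be global in common-payoff games on undirected graphs. \citet{mk} identify observations that can be deleted without creating new equilibria. What we add is necessity among all finite signal systems, for a fixed weighted network. The way noise undermines a first move is in the spirit of \citet{bagwell}.

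\section{Model}

\paragraph{Agents and the network.} The set of agents is $N=\{1,\dots,n\}$, with $n\ge2$. The network is a non-negative matrix $G$ with zero diagonal, and is strongly connected. Agent $i$ has neighbours $N_i=\{j:G_{ij}>0\}$ and degree $d_i=\sum_jG_{ij}$. Links are \emph{reciprocated} if $G_{ij}>0$ implies $G_{ji}>0$. The two weights may differ.

\paragraph{Actions, Timing, Preferences.} Agents move once each, in an arbitrary fixed order. We label them so that $i$ moves in period $i$. She chooses $x_i\in\{0,1\}$, and is \emph{active} if $x_i=1$. Preferences are those of \citet{bcz}: $a_ix_i-\frac12c_ix_i^2+\phi_i\sum_jG_{ij}x_ix_j$, with $a_i\ge0$ and $c_i,\phi_i>0$. Dividing by $\phi_i$, we write
\begin{equation}
u_i=x_i\Big(\sum_jG_{ij}x_j-k_i\Big),\qquad k_i=\frac{1}{\phi_i}\Big(\frac{c_i}{2}-a_i\Big).
\end{equation}
The threshold $k_i$ can be any real number. Thresholds $\mathbf k$ are \emph{generic} if $k_i\ne\sum_{j\in S}G_{ij}$ for all $i$ and all $S\subseteq N$.

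\paragraph{Information and Equilibrium.} A \emph{history for $i$} is a vector $h\in\{0,1\}^{i-1}$ of earlier actions. Before play, nature draws a payoff-irrelevant state $\omega$ from a finite set, with full support. Agent $i$ sees only a signal $m_i(\omega,h)$. The distribution of $\omega$ and the functions $m_i$ form the \emph{monitoring technology}. The state allows for noise, and for any correlation in noise across agents. The network, thresholds, order and technology are common knowledge.

The \emph{nodes} of a signal $t$ are the pairs $(\omega,h)$ with $m_i(\omega,h)=t$. We say that $t$ \emph{can follow} $h$ if it has a node with history $h$. An important special case is \emph{observation lists}: there is one state, and $i$ sees $(h_j)_{j\in O_i}$ for some $O_i\subseteq\{1,\dots,i-1\}$.

Strategies may be mixed. In a \emph{weak perfect Bayesian equilibrium} (PBE), each agent best responds at each signal to a belief over its nodes, and beliefs obey Bayes' rule at signals reached with positive probability. In a \emph{sequential equilibrium} \citep{kw}, strategies and beliefs must also be a limit of completely mixed strategies and the beliefs they induce. Equilibrium is \emph{unique} if there is exactly one equilibrium strategy profile.

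\subsection{Discussion: the core \& the benchmark result}
A set $S$ is \emph{sustainable} if $\sum_{j\in S}G_{ij}\ge k_i$ for all $i\in S$. Unions of sustainable sets are sustainable, so there is a largest one. This is the \emph{core}, $C$. It is the set of (non-shadow) agents in the $1$-core of the transformed network $H(G,\mathbf k)$ of \citet{ltz}, and it is the active set in the maximal equilibrium of the simultaneous game. An equilibrium \emph{selects the core} if the active set is $C$ with probability one.

The benchmark result concerns the technology $m_i(\omega,h)=h$ with a single state, for which PBE is subgame perfection. It says that if ties are broken towards action $1$, then equilibrium is unique and selects the core.

\section{Exposure Profiles}
An agent cares about earlier actions for two reasons. They enter her own payoff. They also affect her later neighbours, who in turn care about their own later neighbours. The following definition keeps track of both.

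\begin{defn}[Exposure profile]
Agent $i$'s \emph{forward set}, $R_i$, consists of $i$ and all agents she can reach by a directed path inside $\{i,\dots,n\}$. Her \emph{frontier} is $P_i=\{j<i:G_{\ell j}>0\text{ for some }\ell\in R_i\}$. At a history $h$ for $i$, the \emph{exposure} of agent $\ell\geq i$ and the \emph{exposure profile} of agent $i$ are
\[
e_\ell(h)=\sum_{j<i}G_{\ell j}h_j,\qquad w_i(h)=\big(e_\ell(h)\big)_{\ell\in R_i}.
\]
Agent $i$ is \emph{informed} if $w_i(h)=w_i(h')$ whenever one of her signals can follow both $h$ and $h'$.
\end{defn}

Being informed does not depend on the thresholds. Take the unweighted ring with links $12$, $23$, $34$ and $41$. Agent 4 is informed if she knows $x_1+x_3$. Agent 3 has forward set $\{3,4\}$ and exposure profile $(x_2,x_1)$. She needs to know what agent 1 did, although the two are not neighbours.

In general, $w_i(h)$ depends on $h_j$ exactly when $j\in P_i$. So with observation lists, $i$ is informed if and only if $P_i\subseteq O_i$. Strong connectivity implies that $P_i\neq\emptyset$ for all $i>1$.

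\paragraph{Conditional cores.} Given a history $h$ for $i$, call $S\subseteq\{i,\dots,n\}$ \emph{$h$-sustainable} if $e_\ell(h)+\sum_{j\in S}G_{\ell j}\ge k_\ell$ for all $\ell\in S$. Let $C(h)$ be the largest such set. At the empty history this is $C$, and once everyone has moved it is empty. Write $C(h,x)$ for the conditional core after $h$ is followed by $x_i=x$. The \emph{core rule} for $i$ is to be active if and only if $i\in C(h)$.

\begin{lem}\label{lem:core}
Let $h$ be a history for $i$.
\begin{enumerate}
\item[(i)] $i\in C(h)$ if and only if $e_i(h)+\sum_{j\in C(h,1)}G_{ij}\ge k_i$.
\item[(ii)] If $x$ is the action given by the core rule, then $C(h,x)=C(h)\setminus\{i\}$.
\item[(iii)] Whether $i\in C(h)$ depends on $h$ only through $w_i(h)$.
\end{enumerate}
\end{lem}

So an informed agent can follow the core rule, even if she knows very little about who did what.

\section{Characterising Adequate Monitoring}
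We first ask when the full conclusion of the benchmark result holds. We then ask only that the core be selected.

\subsection{Uniqueness of Equilibrium}

\begin{prop}\label{prop:main}
Fix a strongly connected network, an order of moves and a monitoring technology. There is a unique PBE for every generic $\mathbf k$ if and only if every agent is informed.

If every agent is informed, then in this equilibrium all agents follow the core rule, and the core is selected. The same holds for every $\mathbf k$, generic or not, if ties are broken towards action $1$.
\end{prop}

Under perfect observation every agent is informed, so this contains the benchmark result. It also identifies the coarsest adequate technology: report $w_i(h)$ to agent $i$, and nothing else. Every other adequate technology must allow her to recover this report.

Sufficiency is a backward induction in which beliefs play no role. Necessity says that no cleverer summary of the past will do. It also says that noise is harmless only if it never confuses two exposure profiles. The probability of the confusion is irrelevant, provided that it is positive.

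\subsection{Uniqueness of the Outcome}
One might suspect that necessity reflects only multiplicity at signals that are never reached, or the freedom that PBE gives to beliefs. With reciprocated links, neither is the case.

\begin{prop}\label{prop:outcome}
Fix a strongly connected network and an order of moves.
\begin{enumerate}
\item[(i)] Suppose links are reciprocated, and fix any monitoring technology. Every sequential equilibrium selects the core, for every generic $\mathbf k$, if and only if every agent is informed.
\item[(ii)] Suppose monitoring is by observation lists. Every PBE selects the core, for every generic $\mathbf k$, if and only if $P_i\subseteq O_i$ for all $i$. If this condition fails, there are generic thresholds for which $C=N$ but nobody is active in some pure PBE.
\end{enumerate}
\end{prop}

The idea behind part (i) is as follows. Take the last uninformed agent, $i$, and two histories that she confuses. We choose thresholds so that a chain of agents starting at $i$ adopts after the first history but not after the second. Some earlier agent $p$ contributes to this difference. Because links are reciprocated, we can make $p$ depend on the chain in turn. She then stays out, since $i$ would mistake her adoption for the second history.

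The difficulty is that $i$'s signal may follow many other histories, which could offer more plausible explanations. We deal with this by taking the two histories as close together as possible. No rival explanation then lies between them, and trembles can make all the others negligible.

\paragraph{Two special cases.} \citet{ltz} single out two classes of unweighted, undirected networks. In a \emph{nested split graph}, $d_j\ge d_\ell$ implies $G_{jv}\ge G_{\ell v}$ for all $v\ne j,\ell$. A \emph{chain-linked clique graph} is a union of cliques $\Gamma_1,\dots,\Gamma_L$ in which only consecutive cliques overlap. In both classes, counting is enough.

\begin{rem}\label{rem:special}
(i) In a nested split graph, let agents move in descending order of degree. An agent is informed if she knows how many of her earlier neighbours are active.

(ii) In a chain-linked clique graph, let agents move in order of the first clique that contains them. An agent whose first clique is $\Gamma_q$ is informed if she knows how many earlier movers are active in $\Gamma_q$, and how many in $\Gamma_q\cap\Gamma_{q+1}$ (where $\Gamma_{L+1}=\emptyset$).
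\end{rem}

\section{One-way Links}\label{sec:directed}
The restrictions in Proposition \ref{prop:outcome} cannot simply be dropped. Consider the directed triangle with $N_1=\{3\}$, $N_2=\{1\}$ and $N_3=\{2\}$, and let agent 2 see $x_1$. Agent 3 has frontier $\{2\}$.

\begin{rem}\label{rem:triangle}
In the directed triangle, let $\mathbf k$ be generic. (i) If agent 3 sees only $x_1$, every sequential equilibrium selects the core. (ii) If she sees only $x_1+x_2$, every PBE selects the core. In neither case is she informed.
\end{rem}

In case (i), agent 3 does not need to see agent 2 because she can work out what agent 2 did. We now characterise the reach of such reasoning under observation lists.

Given pure strategies, an agent has \emph{passive beliefs} if she is sure that each earlier agent on her list took the action she saw, and that each other earlier agent followed her strategy. This determines a single history, one period at a time. A \emph{passive equilibrium} is a pure profile in which every agent best responds to these beliefs at every signal.\footnote{This is the analogue, for agents with different payoffs, of local optimality in \citet{dtj}.} We show in the appendix that every passive equilibrium is a sequential equilibrium.

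\begin{defn}[Settling algorithm]
Initially no agent is settled. Each agent $j$ receives a set $U_j\subseteq O_j$ when she is settled. To test an unsettled agent $i$, find the smallest set $K_i\supseteq N_i$ such that
\[
j\in K_i,\ \ j\text{ is settled},\ \ j\notin O_i\quad\Longrightarrow\quad U_j\subseteq K_i .
\]
If every member of $K_i\setminus(O_i\cup\{i\})$ is settled, then settle $i$ and set $U_i=K_i\cap O_i$. Repeat until no further agent can be settled.
\end{defn}

An agent is settled once she can trace each neighbour's action back to her own action and to actions that she sees. Each test is a graph search, and $n^2$ tests suffice. The algorithm follows the idea in \citet{km} of solving decisions in order of strategic relevance. It uses neither the weights nor the thresholds. Call the lists \emph{transitive} if $j\in O_i$ implies $O_j\subseteq O_i$, as happens when agents move in simultaneous blocks.

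\begin{prop}\label{prop:directed}
Fix a strongly connected network, an order of moves and observation lists.
\begin{enumerate}
\item[(i)] If the algorithm settles every agent, then for every generic $\mathbf k$ there is a unique passive equilibrium, and it selects the core. If the lists are transitive, it is also the unique sequential equilibrium.
\item[(ii)] Otherwise, there are generic thresholds for which $C=N$ but nobody is active in some passive (and hence sequential) equilibrium.
\end{enumerate}
\end{prop}

\section{A Planner's Problem}
Suppose that links are reciprocated. A planner chooses the order and the monitoring technology before thresholds are known. She must ensure that every sequential equilibrium selects the core, for every generic $\mathbf k$. Subject to this, she minimises the largest number of bits that any agent receives, measured as $\log_2$ of the number of signals the agent can see. Let $b(G)$ be the minimum.

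Let $\mathrm{tw}(G)$ be the treewidth of the undirected graph of links, and let $D=\max_i|N_i|$. A graph is \emph{chordal} if every cycle of length at least four has a chord.

\begin{cor}\label{cor:planner}
Suppose links are reciprocated.
\begin{enumerate}
\item[(i)] $b(G)=\min_{\text{orders}}\max_i\log_2\big|\{w_i(h):h\in\{0,1\}^{i-1}\}\big|$.
\item[(ii)] $\mathrm{tw}(G)/D\le b(G)\le\mathrm{tw}(G)$. For almost all positive weights on a given set of links, $b(G)=\mathrm{tw}(G)$.
\item[(iii)] The planner can meet her constraint by showing each agent only the actions of her earlier neighbours, in some order, if and only if the graph is chordal.
\end{enumerate}
\end{cor}

Aggregation therefore helps only when weights satisfy special relations. The unweighted complete network has $b(G)=\log_2n$, while almost any perturbation of its weights gives $b(G)=n-1$. On sparse networks aggregation cannot help much. The $m\times m$ grid ($m\geq2$) has treewidth $m$ \citep{bod}, so $b(G)\ge m/4$ for all positive weights.

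These bounds rely on the planner not knowing the thresholds. If she knew them, she could send each agent one bit, saying whether $i\in C(h)$.

\section{Conclusion}
Sequential moves give a unique PBE for all generic thresholds exactly when each agent learns her exposure profile. With reciprocated links, the same information is needed merely to guarantee the core in sequential equilibrium.

With one-way links, less information can be enough to guarantee the outcome. There we have exact conditions for observation lists under PBE, under passive beliefs, and under sequential equilibrium when lists are transitive. We do not have an exact outcome condition on directed networks for general signals, or for sequential equilibrium with non-transitive lists.

\appendix
\numberwithin{lem}{section}
\section{Proofs}

Let $\rho>0$ be the smallest probability of a state. Choose $\gamma>0$ such that, for each $\ell$, any two distinct sums of the form $\sum_{j\in S}G_{\ell j}$ differ by at least $\gamma$. In particular, every positive weight is at least $\gamma$. Fix $\delta$ with
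\[
0<\delta<\gamma\rho .
\]
Every threshold that we construct is $-1$, or $d_\ell+1$, or $\sum_{j\in S}G_{\ell j}-\delta$ for some $S$. All of these are generic. The first makes action $1$ strictly optimal at every node, and the second does the same for action $0$.

The \emph{unanimity game} has $k_\ell=d_\ell-\delta$ for all $\ell$. In it, action $1$ pays $\delta$ if all of the agent's neighbours are active, and at most $\delta-\gamma<0$ otherwise. By strong connectivity, its only sustainable sets are $\emptyset$ and $N$.

\paragraph{Proof of Lemma \ref{lem:core}.}
If $i\in C(h)$, then $C(h)\setminus\{i\}$ is $(h,1)$-sustainable, and so is contained in $C(h,1)$. The inequality in (i) follows. Conversely, if that inequality holds, then $\{i\}\cup C(h,1)$ is $h$-sustainable, and so is contained in $C(h)$. This proves (i), and also (ii) when $x=1$.

The $(h,0)$-sustainable sets are exactly the $h$-sustainable sets that omit $i$. This gives (ii) when $x=0$.

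For (iii), if $\ell\in R_i$, then every neighbour of $\ell$ in $\{i,\dots,n\}$ is in $R_i$. So if $S$ is $h$-sustainable, then so is $S\cap R_i$. Hence $i\in C(h)$ if and only if some $h$-sustainable subset of $R_i$ contains $i$. This depends only on $w_i(h)$. \hfill$\square$

\medskip
We need three further lemmas.

\begin{lem}\label{lem:tail}
Suppose agents $i,\dots,n$ are informed, and either $\mathbf k$ is generic or ties are broken towards $1$. Then, whatever their beliefs, these agents all best respond at all their signals if and only if they all follow the core rule. If they do, the set of them who are active after a history $h$ for $i$ is $C(h)$.
\end{lem}

\begin{proof}
The core rule is a feasible strategy by Lemma \ref{lem:core}(iii). The last claim follows by applying Lemma \ref{lem:core}(ii) repeatedly.

For the first claim we use backward induction. Suppose all agents after $\ell$ follow the core rule. At a node of $\ell$ with history $g$, action $0$ pays zero and action $1$ pays
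\[
e_\ell(g)+\sum_{j\in C(g,1)}G_{\ell j}-k_\ell .
\]
By Lemma \ref{lem:core}(i), this is non-negative if and only if $\ell\in C(g)$. It is non-zero if $\mathbf k$ is generic. Because $\ell$ is informed, whether $\ell\in C(g)$ is the same at all nodes of a given signal. So the core rule is her only best response (or the one picked by the tie-breaking rule) under every belief.
\end{proof}

\begin{lem}\label{lem:separate}
Let $h,h'$ be histories for $i$ with $w_i(h)\ne w_i(h')$. After exchanging $h$ and $h'$ if necessary, there are a set $V\subseteq R_i$ containing $i$, an agent $v\in V$, and generic thresholds for agents $i,\dots,n$ such that:
\begin{enumerate}
\item[(i)] $e_v(h)>e_v(h')$, and $k_\ell>d_\ell$ for all $\ell\ge i$ outside $V$;
\item[(ii)] $C(h)=V$ and $C(h')=\emptyset$;
\item[(iii)] if links are reciprocated, then $C(h,0)=\emptyset$.
\end{enumerate}
\end{lem}

\begin{proof}
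Take a shortest directed path $i=v_0,v_1,\dots,v_r=v$ inside $\{i,\dots,n\}$ that ends at an agent whose exposures at $h$ and $h'$ differ. We allow $r=0$. Then $e_{v_q}(h)=e_{v_q}(h')$ for $q<r$. Exchange the histories if necessary so that $e_v(h)>e_v(h')$. The difference is at least $\gamma$. Let $V=\{v_0,\dots,v_r\}$, and set
\[
k_\ell=e_\ell(h)+\sum_{j\in V}G_{\ell j}-\delta\quad\text{for }\ell\in V,\qquad k_\ell=d_\ell+1\quad\text{for all other }\ell\ge i.
\]
Then (i) holds and $C(h)=V$. Each member of $V$ has slack $\delta<\gamma$ at $h$.

An $h'$-sustainable set is contained in $V$. It omits $v_r$, who has lost at least $\gamma$ of exposure. If it omits $v_{q+1}$, then it omits $v_q$, because $G_{v_qv_{q+1}}\ge\gamma$. So it is empty, which proves (ii).

A $(h,0)$-sustainable set is an $h$-sustainable subset of $V$ that omits $v_0$. With reciprocated links, $G_{v_{q+1}v_q}\ge\gamma$. So if the set omits $v_q$, it omits $v_{q+1}$. This proves (iii).
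\end{proof}

\begin{lem}\label{lem:cautious}
Suppose some signal of agent $i$ can follow both the all-ones history $\mathbf 1$ and a history $h$ with $h_p=0$ for some $p\in P_i$. Then the unanimity game has a pure PBE in which, in some state, nobody is active.
\end{lem}

\begin{proof}
We define pure strategies backwards from agent $n$. Call a node of agent $j$ \emph{safe} if, when she plays $1$ there and later agents follow their strategies, all her neighbours end up active. She plays $1$ at a signal if and only if all its nodes are safe. These strategies have two properties.

\textbf{(a)} \emph{In each state, the active set on the path of play is $\emptyset$ or $N$.} Every active agent is at a safe node, so the active set is sustainable.

\textbf{(b)} \emph{A node of $j$ at which some member of $P_j$ is inactive is unsafe.} Suppose it were safe, and let $j$ play $1$. Then every active agent in $\{j,\dots,n\}$ has all her neighbours active. Following paths from $j$, all of $R_j$ is active, and hence so is all of $P_j$. This is a contradiction.

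Use Bayes' rule at signals that are reached. At any other signal, put probability one on an unsafe node if there is one, and choose beliefs arbitrarily if not. Action $1$ is optimal wherever all nodes are safe, and action $0$ is optimal at every unreached signal with an unsafe node.

It remains to check a reached signal at which $j$ plays $0$. We claim that one of its reached nodes is unsafe. If $j=1$, this holds because all her nodes are reached. If $j>1$, then by (a) all earlier agents are inactive at any reached node of this signal. Since $P_j\ne\emptyset$, that node is unsafe by (b). Strategies are pure, so a reached node has posterior probability at least $\rho$. Action $1$ therefore pays at most $\delta-\gamma\rho<0$ in expectation. So we have a PBE.

Finally, write the signal in the statement as $m_i(\omega^*,\mathbf 1)$. By (b), agent $i$ plays $0$ at it. So the active set in state $\omega^*$ is not $N$. By (a), it is empty.
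\end{proof}

\paragraph{Proof of Proposition \ref{prop:main}.}
If all agents are informed, apply Lemma \ref{lem:tail} with $i=1$. The core rule is the only possible equilibrium profile, and it selects the core. Together with the beliefs from any convergent sequence of trembles, it is a sequential equilibrium, and hence a PBE.

For the converse, let $i$ be the last uninformed agent. Let $t$ be a signal of hers that can follow $h$ and $h'$, where $w_i(h)\ne w_i(h')$. Note that $P_i\ne\emptyset$.

\textbf{Case A: $t$ can follow every history.} By Lemma \ref{lem:cautious}, the unanimity game has a PBE in which nobody is active in some state. It also has a PBE in which everyone is always active. To see this, let each agent $j$ play $1$ at every signal $m_j(\omega,\mathbf 1)$, where Bayes' rule implies that this pays $\delta>0$. At all other signals, fix arbitrary beliefs and choose best responses by backward induction. So PBE is not unique.

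\textbf{Case B: $t$ cannot follow some history $g$.} Give agents $i,\dots,n$ the thresholds of Lemma \ref{lem:separate}. For $j<i$, set $k_j=-1$ if $g_j=1$ and $k_j=d_j+1$ if $g_j=0$. Let each $j<i$ play $g_j$ at all signals, and let agents after $i$ follow the core rule. These strategies are optimal under all beliefs, using Lemma \ref{lem:tail} for the later agents. Let $i$ best respond to Bayesian beliefs at reached signals, and to arbitrary beliefs elsewhere.

Signal $t$ is not reached, so the belief there is unrestricted. By Lemma \ref{lem:core}(i), a belief concentrated on $h$ makes action $1$ optimal, while a belief concentrated on $h'$ makes action $0$ optimal. This gives two PBEs with different strategies. \hfill$\square$

\paragraph{Proof of Proposition \ref{prop:outcome}.}
Sufficiency in both parts follows from Proposition \ref{prop:main}.

For necessity in (ii), take $p\in P_i\setminus O_i$. Agent $i$ sees the same signal after $\mathbf 1$ as after the history that differs from it only at $p$. There is only one state, so Lemma \ref{lem:cautious} gives the result.

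We now prove necessity in (i).

\textbf{Step 1: two closest histories.} Let $i$ be the last uninformed agent, and let $t$ be a signal of hers that can follow histories with different exposure profiles. Among pairs $h,h'$ that $t$ can follow and that have $w_i(h)\ne w_i(h')$, choose one for which $\Delta=\{j<i:h_j\ne h'_j\}$ has the fewest elements. Then:
\begin{equation}\label{eq:closest}
\text{if $t$ can follow $g$ and $g\notin\{h,h'\}$, then $g_j\ne h_j$ for some $j\notin\Delta$.}
\end{equation}
Otherwise, $g$ would differ from each of $h$ and $h'$ in fewer than $|\Delta|$ places. Since $w_i(g)$ differs from at least one of $w_i(h)$ and $w_i(h')$, this would contradict minimality. Property \eqref{eq:closest} is unaffected by exchanging $h$ and $h'$.

\textbf{Step 2: thresholds.} Take $V$, $v$ and the thresholds of agents $i,\dots,n$ from Lemma \ref{lem:separate}. Since $e_v(h)>e_v(h')$, there is some $p<i$ with $h_p=1$, $h'_p=0$ and $G_{vp}>0$. Links are reciprocated, so $G_{pv}\ge\gamma$. Let $A=\{j<i:h_j=1\}$, and set
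\[
k_p=\sum_{j\in A\cup V}G_{pj}-\delta,\qquad k_j=-1\ \text{ for }j\in A\setminus\{p\},\qquad k_j=d_j+1\ \text{ for all other }j<i .
\]
The set $A\cup V$ is sustainable, so $p\in C$. Define
\[
\Omega^*=\{\omega:m_i(\omega,h)=t\},\qquad T=\{m_p(\omega,h_1,\dots,h_{p-1}):\omega\in\Omega^*\}.
\]
Both sets are non-empty.

\textbf{Step 3: trembles.} For $0<\varepsilon<1/2$, fix the following behaviour.
\begin{itemize}
\item Each $j<i$ other than $p$ plays $1-h_j$ with probability $\varepsilon$ if $j\in\Delta$, and with probability $\varepsilon^n$ if $j\notin\Delta$. She does so at every signal.
\item At signals in $T$, agent $p$ plays $1$ with probability $\varepsilon^n$.
\item At signal $t$, agent $i$ plays $1$ with probability $\varepsilon$.
\item Each agent after $i$ departs from the core rule with probability $\varepsilon$. This is feasible because she is informed.
\end{itemize}
Call the remaining signals of $p$ and $i$ \emph{free}. As in \citet{selten}, treat each free signal as a player who chooses a probability of action $1$ in $[\varepsilon,1-\varepsilon]$ to maximise its owner's expected payoff. Payoffs are continuous, and affine in each player's own choice, so this auxiliary game has a Nash equilibrium. We obtain a completely mixed profile for each $\varepsilon$. Take a sequence $\varepsilon\to0$ along which these profiles and their Bayesian beliefs converge. We show that the limit is a sequential equilibrium.

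Agents before $i$, other than $p$, play their dominant actions in the limit. Agents after $i$ follow the core rule, which is optimal by Lemma \ref{lem:tail}. If an action is strictly worse at a free signal in the limit, then it is strictly worse for small $\varepsilon$. It then has probability $\varepsilon$, and so has probability zero in the limit. This leaves signal $t$ and the signals in $T$.

\textbf{Step 4: agent $i$ at $t$.} Along $h'$, each agent in $\Delta$ takes the required action with probability at least $\varepsilon$. This includes $p$, since $h'_p=0$. Each other earlier agent does so with probability $1-\varepsilon^n$. As $|\Delta|\le n-1$, the probability of history $h'$ together with signal $t$ is at least
\[
\rho\,\varepsilon^{n-1}(1-\varepsilon^n)^n .
\]
History $h$ together with signal $t$ requires $\omega\in\Omega^*$. It therefore requires $p$ to play $1$ at a signal in $T$, and has probability at most $\varepsilon^n$. By \eqref{eq:closest}, any other history that $t$ can follow requires a tremble by an agent outside $\Delta$. So it too has probability at most $\varepsilon^n$.

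There are finitely many histories, so the limit belief at $t$ puts probability one on $h'$. Since $i\notin C(h')$, Lemma \ref{lem:core}(i) shows that action $0$ is optimal at $t$.

\textbf{Step 5: agent $p$ at $\tau\in T$.} In the limit, the agents before $p$ play $h_1,\dots,h_{p-1}$ for sure. So $\tau$ is reached in some state in $\Omega^*$, and Bayes' rule gives $\Omega^*$ posterior probability at least $\rho$.

Suppose $p$ plays $1$. The history for $i$ is then $h$. In every state, only members of $A\cup V$ can end up active, so $p$ gets at most $\delta$. In a state in $\Omega^*$, agent $i$ sees $t$ and plays $0$. The set of later agents who are active is then $C(h,0)=\emptyset$. So $v$ is inactive, and $p$ gets at most $\delta-\gamma$. Her expected payoff is at most $\delta-\gamma\rho<0$, and action $0$ is optimal.

The limit is therefore a sequential equilibrium. In it, agent $p\in C$ is inactive in every state in $\Omega^*$. \hfill$\square$

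\paragraph{Proof of Remark \ref{rem:special}.}
(i) If $R_i=\{i\}$, there is nothing to prove. Otherwise, each $v\in R_i$ has a neighbour $\ell\ge i$. For any $j<i$ we have $d_j\ge d_\ell$, so $G_{jv}\ge G_{\ell v}=1$. Every member of $R_i$ is thus linked to every earlier mover, and every entry of $w_i(h)$ equals $e_i(h)$.

(ii) All members of $\Gamma_1,\dots,\Gamma_{q-1}$ have moved, and everyone who has moved is in $\Gamma_1\cup\dots\cup\Gamma_q$. Consider an agent who has yet to move. Her exposure is the first count if she is in $\Gamma_q$. It is the second count if she is in $\Gamma_{q+1}\setminus\Gamma_q$, and zero otherwise. \hfill$\square$

\paragraph{Proof of Proposition \ref{prop:directed}.}
\textbf{Passive equilibria are sequential.} Let each agent $j$ depart from her strategy with probability $\varepsilon^{2^{n-j}}$. Fix a signal of $i$. Let $h$ be the history given by passive beliefs, and let $g\neq h$ be another history with the same signal. The first agent $j$ at whom they differ is not in $O_i$. So she trembles in $g$ and not in $h$. Any later trembles in $h$ have total exponent at most $\sum_{\ell>j}2^{n-\ell}<2^{n-j}$. Hence $\Pr(g)/\Pr(h)\to0$, and the limit beliefs are passive.

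Below, $K_i$ is the set computed when $i$ is settled, or at termination if she is never settled. Agent $i$'s \emph{conjectured play} at a signal is her passive belief, followed by $x_i=1$, followed by the later agents' strategies. In it, every agent outside $O_i\cup\{i\}$ follows her strategy. At the signal reached on the path of play, the passive belief is correct. So the active set in a passive equilibrium is sustainable.

\textbf{Part (i).} We define functions $f_i$ of $(x_j)_{j\in U_i}$, in the order in which agents are settled. Suppose every agent $j$ settled before $i$ uses $f_j$. Each $j\in K_i\setminus(O_i\cup\{i\})$ is such an agent, and her set $U_j$ consists of members of $K_i$ who move before her. Working through $K_i$ in order of moves, all its actions in $i$'s conjectured play are therefore determined by $(x_j)_{j\in U_i}$.

Since $N_i\subseteq K_i$, the same is true of $i$'s payoff from action $1$, which is non-zero by genericity. Let $f_i$ be her unique best response. By induction, every passive equilibrium equals $(f_i)_{i\in N}$. By construction, this profile is a passive equilibrium.

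Next, we claim that if $i\in C$ and all of $U_i\cap C$ is active, then $f_i=1$. We again use induction on the order of settling. Work through $K_i\cap C$ in order of moves, in $i$'s conjectured play. Each member is $i$ herself, or is in $U_i\cap C$, or is active by the induction hypothesis. So all of $N_i\cap C$ is active. As $C$ is sustainable, the claim follows.

Applying the claim along the path of play, all of $C$ is active. The active set is sustainable, so it equals $C$.

Now suppose the lists are transitive. Under a completely mixed profile, the probability of a history for $i$ is a product with one factor for each earlier agent. The factors of agents in $O_i$ depend only on $i$'s signal, so they cancel in Bayes' rule. Her belief is thus obtained by fixing the actions in $O_i$ and letting the other earlier agents draw from their strategies. This property passes to the limit. So in any sequential equilibrium, if the agents settled before $i$ use the functions $f_j$, then $i$ is sure that those outside $O_i$ act accordingly. The induction above then shows that she uses $f_i$.

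\textbf{Part (ii).} Take the unanimity game. Let each settled agent $j$ play $1$ if and only if all of $U_j$ is active, and let unsettled agents always play $0$. In $i$'s conjectured play, the active members of $K_i$ satisfy the closure condition that defines $K_i$. By minimality of $K_i$, all of $N_i$ is active if and only if all of $K_i$ is active.

If $i$ is settled, working through $K_i$ in order of moves shows that this happens exactly when all of $U_i$ is active. If $i$ is unsettled, then $K_i$ contains an unsettled agent outside $O_i\cup\{i\}$, so it never happens. In both cases $i$ is best responding, and we have a passive equilibrium. Its active set is sustainable and omits the unsettled agents, so it is empty. \hfill$\square$

\paragraph{Proof of Remark \ref{rem:triangle}.}
(i) The lists are transitive, and the algorithm settles agents $2$, $3$ and $1$ in turn. Apply Proposition \ref{prop:directed}(i).

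(ii) In any PBE, an agent who is active with positive probability must then meet her threshold with positive probability. So the set of such agents is sustainable, and is contained in $C$. For the reverse inclusion, note that a member of $C$ either has $1$ as a dominant action, or wishes to match her only neighbour, who is then also in $C$.

Suppose $1\in C$ and action $1$ is not dominant for her, so that $3\in C$. If action $1$ is not dominant for agent 3 either, then $2\in C$. In that case $x_1=1$ leads to $x_2=1$, and the total of two reveals this to agent 3. Either way, $x_1=1$ leads to $x_3=1$. So agent 1 is active for sure whenever she is in $C$. Bayes' rule on the path of play then gives the same conclusion for agent 2, and then for agent 3. \hfill$\square$

\paragraph{Proof of Corollary \ref{cor:planner}.}
(i) By Proposition \ref{prop:outcome}(i), the planner's constraint is that all agents be informed. An informed agent needs at least one signal for each value of $w_i$. Reporting $w_i$ attains this bound.

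For the other parts we use three standard facts. To \emph{eliminate} a vertex of an undirected graph is to link all its remaining neighbours to one another and then delete it.
\begin{itemize}
\item If vertices are eliminated in the order $n,n-1,\dots,1$, then the neighbours of $i$ when she is eliminated are exactly $P_i$ \citep{rtl}.
\item Treewidth is the minimum, over elimination orders, of the largest such neighbourhood \citep{bod}. So $\mathrm{tw}(G)=\min_{\text{orders}}\max_i|P_i|$.
\item Some elimination order adds no link if and only if the graph is chordal \citep{fg}.
\end{itemize}

(ii) Let $M_i$ be the submatrix of $G$ with rows $R_i$ and columns $P_i$. The values of $w_i$ are the sums of subsets of its columns. There are at most $2^{|P_i|}$ of them. There are at least $2^{\operatorname{rank}M_i}$, since linearly independent columns have distinct subset sums. No column of $M_i$ is zero, so a basis chosen from its rows has a non-zero entry in every column. Each row has at most $D$ non-zero entries, so $\operatorname{rank}M_i\ge|P_i|/D$. The two inequalities now follow from (i).

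Two different subsets of columns have the same sum only if $M_iz=0$ for some non-zero $z\in\{-1,0,1\}^{P_i}$. Each such equation is a non-trivial linear restriction on the weights, and there are finitely many across all orders and agents. So for almost all weights, $w_i$ takes exactly $2^{|P_i|}$ values, for every order and every $i$.

(iii) Observing earlier neighbours makes every agent informed if and only if $P_i\subseteq N_i$ for all $i$. This says that elimination in the reverse order of moves adds no link. \hfill$\square$

\end{document}
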